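\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widehat{\mathbb{E}}}
\newcommand{\VQ}{\widehat{\operatorname{Var}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\SR}{\mathit{SR}}
\newcommand{\out}{\mathit{out}}
\newcommand{\buy}{\mathit{buy}}
\newcommand{\sell}{\mathit{sell}}

\begin{document}

\title{Tight Bounds on the Free Option in\\ Oracle-Free Cross-Chain Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cross-chain swap with hash time lock contracts (HTLCs) gives both agents a free option: either can walk away when the price moves. We determine, up to constant factors, how small this option can be made by any protocol without a price oracle. In our model, two risk-neutral agents act in alternate rounds, and the price is a driftless geometric Brownian motion with known volatility $s\le 1/4$ per round. Tokens are divisible, fees and discounting are absent, and both agents have enough of the num\'eraire token. The \emph{exposure} of a protocol is the largest expected loss that a deviating agent can inflict on an honest one. If honest agents must always finish within $N$ rounds, while the rate may float and a deviation may leave the swap partly filled, the least possible exposure is $\Theta(sN^{-3/2})$ times the value swapped. In contrast, a fixed rate leaves $\Omega(s)$, and a sequence of small HTLC swaps, each completed by honest agents, leaves $\Omega(s/N)$. Our lower bound allows any collateral in the num\'eraire and any trusted third party that cannot see the price. Our matching protocol runs on two unconnected smart-contract chains with no third party. For agents with success premium $\alpha$, where $Cs^4\le\alpha\le s$ for an absolute constant $C$, the least median duration of a swap in an arbitrarily accurate Nash equilibrium is $\Theta((s/\alpha)^{2/3})$ rounds.
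\end{abstract}

\section{Introduction}

\subsection{Background}

Alice wants to buy one Token$_b$ from Bob and pay in Token$_a$. The two tokens live on ledgers, Chain$_a$ and Chain$_b$, that cannot read each other. The usual solution is a pair of HTLCs \cite{herlihy}. Alice locks her payment under the hash of a secret, and Bob locks his token under the same hash. Alice claims the token by disclosing the secret, which lets Bob claim the payment.

This prevents theft, but it does not protect the agents from the market. Each step waits for a confirmation, and meanwhile the price changes. The agent who moves next can proceed when the change is favorable and withdraw when it is not. Xu, Ackerer and Dubovitskaya \cite{xu} analyzed this game with a geometric Brownian price. They showed that both agents withdraw rationally at some prices, and that the swap is not even started when the agents' success premium is too small. Their numerical results support two remedies: collateral administered by a party that watches both chains, and amounts that adjust to the price during the swap. They ask for protocols that need no trusted party.

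These findings raise the question of how far \emph{any} remedy can go. A protocol could combine deposits, repricing, splitting into small parts, hidden randomness and arbitrary contracts. Its one fixed handicap is that only the two agents see the price, and either may lie about it. How much of the free option survives the best such design? And how long must a swap take if rational agents are to complete it?

\subsection{Contributions}

We answer both questions up to constant factors in the model of Section~\ref{sec:setup}. Its main assumptions are alternating moves, risk neutrality, divisible tokens, no fees or discounting, ample budgets of Token$_a$, and a driftless geometric Brownian price. The price starts at $P_0$ and has known volatility $s\le1/4$ per round. We measure the free option by the \emph{exposure} $\varepsilon$, the largest expected loss of an honest agent against a deviating one.

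\begin{enumerate}[1.]
\item Every protocol without a price oracle that honest agents always complete in $N$ rounds has $\varepsilon\ge sP_0N^{-3/2}/240$. This holds with any amount of Token$_a$ collateral and with trusted third parties that cannot see the price (Theorem~\ref{thm:lower}).

\item A protocol on two unconnected smart-contract chains achieves $\varepsilon=O(sP_0N^{-3/2})$, with no third party and no penalty deposits (Theorem~\ref{thm:upper}). Its rate follows the market, and it may stop partway if an agent deviates. A fixed rate cannot give less than order $sP_0$. A sequence of small HTLC swaps, each completed by honest agents, cannot give less than order $sP_0/N$ (Proposition~\ref{prop:bench}).

\item With a success premium $\alpha$ in the range $Cs^4\le\alpha\le s$, a median duration of order $(s/\alpha)^{2/3}$ rounds is necessary and sufficient for an arbitrarily accurate Nash equilibrium. The success rate can at the same time be made arbitrarily close to one (Theorem~\ref{thm:eq}).
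\end{enumerate}

The exponent $3/2$ has a short explanation. Let Bob name a price, and let Alice decide one round later whether to buy from him or sell back to him. Suppose that her two choices differ by $\ell$ tokens and that their average is $\Delta$ tokens. A false price helps Bob on one side and hurts him on the other, so his best lie is worth only about $sP_0\Delta^2/\ell$. To transfer one token in $N$ steps we need $\Delta\approx1/N$. Alice's holding performs a random walk inside $[0,1]$, which permits $\ell\approx N^{-1/2}$. The lower bound shows that every protocol has quantities playing the roles of $\Delta$ and $\ell$, and that they obey the same constraints.

\section{Related work}

Han, Lin and Yu \cite{han} valued the initiator's position in an HTLC swap as an American option and proposed charging a premium for it. Liu \cite{liu} built oracle-free option contracts from nested swaps. Eizinger, Hoenisch and Soriano del Pino \cite{eizinger} list the free option among the open problems of cross-chain protocols. Xue and Herlihy \cite{xue} gave two-sided premiums without a third party, together with a bootstrapping scheme that makes the unprotected \emph{lock-up} arbitrarily small. Later protocols settle faster or use fewer transactions \cite{mazumdar,fourswap}. These premium-based swaps fix the rate in advance, so Proposition~\ref{prop:bench}(i) applies to their \emph{price} risk. A related option in block production is studied in \cite{mazorra}.

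Robinson \cite{robinson} advocated packetized payments, in which the agents alternate small transfers. Dubovitskaya, Ackerer and Xu \cite{dubovitskaya} analyzed them as a game, and Sandholm and Lesser \cite{sandholm} studied exchange in small chunks much earlier. Splitting is the closest earlier approach to ours, and the best we know of for reducing exposure. We are not aware of an earlier lower bound on exposure that covers all protocols, or of a protocol whose exposure falls polynomially faster than $1/N$.

Several of our ingredients are known. The rule that one agent names a price and the other picks a side is the buy--sell clause used to dissolve partnerships \cite{mcafee}. Two-sided quotes have also been proposed as on-chain price oracles \cite{oracle}. That a small departure from an optimum has a second-order cost is the observation behind near-rationality \cite{akerlof}. Our contracts relay signed messages under staggered deadlines, as in \cite{herlihy}. Our lower bound begins with a revelation-principle argument \cite{myerson}. It ends with the fact that a bounded martingale has variation $O(\sqrt N)$ in $N$ steps \cite{mertens}, adapted to a process with drift. Tracking the value of a protocol round by round follows the lower bounds for fair coin tossing \cite{cleve,ci}. There the deviator profits from seeing a message first, whereas here the deviator profits from seeing a later price.

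\section{A game-theoretic analysis}

\subsection{Basic setup}\label{sec:setup}

We use the price process and the zero-waiting-time timeline of \cite{xu}, with drift and discount rates set to zero. Our assumptions are as follows.

\begin{enumerate}[1.]
\item There are finitely many rounds $t=1,\dots,H$, each of length $\tau$. Alice acts only in odd rounds and Bob only in even rounds, whether on or off the chains. A transaction sent in one round is confirmed before the next.

\item The price of Token$_b$ in Token$_a$ is $P_t=P_{t-1}\xi_t$. The $\xi_t$ are independent copies of a variable $\xi$ with $\ln\xi\sim\mathcal N(-s^2/2,s^2)$. The volatility per round, $s=\sigma\sqrt\tau\in(0,1/4]$, is known. The agent acting in round $t$ has seen $P_0,\dots,P_t$.

\item The agents are risk neutral. Tokens are divisible, and there are no transaction fees and no discounting.

\item Bob owns one Token$_b$ and Alice none. Each has a finite budget of Token$_a$, as large as the protocol requires. At the end, every token belongs to one of the two agents.

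\item An agent who stays out, by never sending anything, loses no tokens.\label{ass:out}
\end{enumerate}

The default parameters of \cite{xu}, with $\tau$ equal to four hours, give $s=0.2$.

A \emph{protocol} consists of an honest program for each agent and an \emph{environment}. The environment comprises the chains, their contracts and any third parties. All of these may keep secrets and use correlated random coins, independent of the price. All maps are Borel, and signatures and hash locks are treated as ideal. The absence of a price oracle means that the environment receives no input other than the agents' messages. In particular, the party that administers collateral in \cite{xu} is allowed, since it observes only transactions.

The \emph{outcome} is a pair $(q,m)$: in net terms, Alice receives $q\in[0,1]$ Token$_b$ and pays $m$ Token$_a$. Her gain, which is also Bob's loss, is
\[
G=qP_H-m .
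\]
The \emph{exposure} $\varepsilon$ is the least number such that $\E G\le\varepsilon$ for every strategy of Alice against honest Bob, and $\E G\ge-\varepsilon$ for every strategy of Bob against honest Alice. Since the price is a martingale, a transfer decided in round $t$ may be valued at $P_t$ when computing $\E G$.

The swap \emph{succeeds by round $N$} if both programs have halted by that round and $q=1$. The success rate $\SR_N$ is the probability of this event under honest play. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions 1--5, there is an absolute constant $C$ such that, for every $N\ge4$, the infimum $\varepsilon^*(N)$ of the exposures of protocols with $\SR_N=1$ satisfies
\[
\frac{sP_0}{240\,N^{3/2}}\le\varepsilon^*(N)\le\frac{C\,sP_0}{N^{3/2}} .
\]
\end{theorem}

The two halves are Theorems~\ref{thm:lower} and~\ref{thm:upper}. Both use the standard change of num\'eraire $d\QQ=(P_H/P_0)\,d\PP$. We write $\EQ$ for expectation under $\QQ$, and $\varphi,\Phi$ for the standard normal density and distribution function. Under $\QQ$,
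\begin{equation}\label{eq:Z}
\xi_t=e^{sZ_t+s^2/2},
\end{equation}
where the $Z_t$ are independent standard normal variables. If an event $F$ is determined by round $t$, then
\begin{equation}\label{eq:Q}
\E[P_t\mathbf 1_F]=P_0\,\QQ(F),\qquad \PP(F)^2\le e^{s^2t}\,\QQ(F).
\end{equation}
The inequality follows from Cauchy--Schwarz and $\E[P_0/P_t]=e^{s^2t}$.

\subsection{Fixed rates and packets}

We first record what the two existing approaches can achieve.

\begin{proposition}\label{prop:bench}
\leavevmode
\begin{enumerate}[(i)]
\item If the honest outcome is always $(1,P_*)$ for a constant $P_*$, then $\varepsilon\ge\frac38sP_0$.
\item Suppose that the protocol consists of $n$ consecutive HTLC swaps on a fixed schedule, each of which honest agents complete. The sizes $x_i\ge0$ sum to one. The size and rate of each swap may depend on prices up to the round before its secret is due. Then $\varepsilon\ge 3sP_0/(16n)$.
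\end{enumerate}
\end{proposition}

\begin{proof}
The quantity $\E|\xi-k|$ is smallest when $k$ is the median of $\xi$. Hence, for every $k$,
\begin{equation}\label{eq:mad}
\E|\xi-k|\ge\Phi(s)-\Phi(-s)\ge\tfrac34s .
\end{equation}

(i) Alice can play honestly if $P_1>P_*$ and stay out otherwise, so $\varepsilon\ge\E(P_1-P_*)^+$. Bob can do the opposite, so $\varepsilon\ge\E(P_*-P_1)^+$. Add the two bounds and apply \eqref{eq:mad}.

(ii) Let swap $i$ have rate $k_i$, and let its secret be due in round $t_i$. Put $y_i=x_i(P_{t_i}-k_i)$ and $a_i=\sum_{j\le i}\E y_j$. Either agent can stop between swaps, so $|a_i|\le\varepsilon$. Suppose that Alice holds the secret of swap $i$; the other case is symmetric. She can disclose it only if $y_i>0$ and then stop, so $a_{i-1}+\E y_i^+\le\varepsilon$. Thus
\[
\E|y_i|=2\,\E y_i^+-\E y_i\le2\varepsilon-a_{i-1}-a_i\le4\varepsilon .
\]
By \eqref{eq:mad}, $\E|y_i|\ge\frac34s\,\E[x_iP_{t_i-1}]=\frac34s\,\E[x_iP_H]$. Summing over $i$ gives $4n\varepsilon\ge\frac34sP_0$.
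\end{proof}

Packets sent without HTLCs do no better. Bob can stop just before sending a packet and Alice just after receiving it. Each packet therefore has expected value at most $2\varepsilon$, and $n$ packets give $\varepsilon\ge P_0/(2n)$.

\subsection{Backward induction}

Fix any protocol, with exposure $\varepsilon$, and any $N\ge1$. By adding idle rounds we may assume $H>N$. Let $\rho_N$ be the $\QQ$-probability that honest play succeeds by round $N$.

We attach two curves to each round of the honest execution. Informally, $v_t(p)$ is the value of Alice's position just before the move of round $t$ if the current price were $p$, and $w_t(p)$ is its value just after that move.

\begin{lemma}\label{lem:curves}
There are random functions $v_{t+1}$ and $w_t$ on $(0,\infty)$, for $0\le t\le N$, that are determined by $P_0,\dots,P_t$ and have the following properties.
\begin{enumerate}[(a)]
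\item $v_{t+1}$ is nondecreasing and $1$-Lipschitz, and $w_t(p)=\E_\xi\,v_{t+1}(p\xi)$.
\item For $1\le t\le N$, almost surely $v_t\ge w_t$ everywhere if $t$ is odd, and $v_t\le w_t$ everywhere if $t$ is even.
\item For $1\le t\le N$, $\E|v_t(P_t)-w_t(P_t)|\le2\varepsilon$.
\item $w_0\equiv0$ and $\EQ\,w_N'(P_N)\ge\rho_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A game of reports.} At its turn $t$, an honest program reads the prices $(P_{t-1},P_t)$. Its owner can feed it any other pair of positive numbers instead. We call the pair a \emph{report}. In rounds $1$ and $2$ we also allow the report $\out$, which means that the agent stays out and that the agent's later reports are ignored. For a sequence $h$ of $H$ reports, let $(q(h),m(h))$ be the outcome averaged over all coins. Let $\pi(h)$ be the probability, over the coins, of success by round $N$. Then $\pi(h)$ depends only on the first $N$ reports, and $\pi(h)\le q(h)\le1$.

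Let $R_t(p',p)$ consist of all pairs $(c'p',cp)$ with $c',c$ positive rationals, together with $\out$ if $t\le2$. Define backwards
\begin{align*}
W_H(h,p)&=q(h)\,p-m(h),\\
V_t(h,p',p)&=\begin{cases}
\sup_{r\in R_t(p',p)}W_t(hr,p),&t\text{ odd},\\
\inf_{r\in R_t(p',p)}W_t(hr,p),&t\text{ even},
\end{cases}\\
W_{t-1}(h,p)&=\E_\xi\,V_t(h,p,p\xi).
\end{align*}
These functions are Borel because the report sets are countable. They are bounded in absolute value by $p$ plus a constant because budgets are finite.

The set $R_t(p',p)$ does not change when either argument is multiplied by a positive rational. Together with $\E\xi=1$, this gives by induction, for every rational $c>1$,
\begin{equation}\label{eq:lip}
0\le\frac{W_t(h,cp)-W_t(h,p)}{(c-1)p}\le1 .
\end{equation}
The same bounds hold for $V_t$ in its last argument. For $W_t$ with $t\ge N$, the same induction improves the lower bound from $0$ to $\pi(h)$.

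\emph{Proof of (a).} Let $h_t$ be the sequence of the first $t$ truthful reports. Letting $c\downarrow1$ in the version of \eqref{eq:lip} for $V_t$ shows that the distributional derivative of $p\mapsto V_t(h_{t-1},P_{t-1},p)$ lies in $[0,1]$. So this function agrees almost everywhere with a nondecreasing $1$-Lipschitz function $v_t$, namely the limit of its local averages. Define $w_{t-1}$ by the formula in (a). It is smooth, being a Gaussian convolution in $\ln p$.

For every positive rational $c$ we have, almost surely,
\begin{equation}\label{eq:agree}
w_t(cP_t)=W_t(h_t,cP_t),\qquad v_t(cP_t)=V_t(h_{t-1},P_{t-1},cP_t).
\end{equation}
Both identities use that $\xi$ has a density. The first also uses $V_{t+1}(h_t,cP_t,\cdot)=V_{t+1}(h_t,P_t,\cdot)$.

\emph{Proof of (b).} The truthful report $(P_{t-1},P_t)$ belongs to $R_t(P_{t-1},cP_t)$. By \eqref{eq:agree}, the claimed inequality holds at all rational multiples of $P_t$. By continuity it holds everywhere.

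\emph{Proof of (c).} Fix $t$ and $\eta>0$. Let Alice report truthfully up to round $t$. At each later turn, let her feed her program the first report, in a fixed enumeration, that comes within $\eta$ of the supremum. She can do this because honest Bob's reports are the true prices, which she knows. Bob's reports belong to the sets over which the infima are taken. So in each round after $t$, the expected value of $W$ along the play drops by at most $\eta$. Given the prices, all reports are determined, and so $\E G=\E W_H\ge\E w_t(P_t)-H\eta$. Hence $\E w_t(P_t)\le\varepsilon$. The same strategy for Bob gives $\E w_t(P_t)\ge-\varepsilon$.

By (a), $\E v_t(P_t)=\E w_{t-1}(P_{t-1})$, which also lies in $[-\varepsilon,\varepsilon]$. By (b), $v_t(P_t)-w_t(P_t)$ has a fixed sign. This proves (c).

\emph{Proof of (d).} By Assumption 5, Bob's report $\out$ gives $V_2\le0$ and hence $W_1\le0$. Alice's report $\out$ gives $W_1(\out,\cdot)\ge0$. So $V_1\equiv0$ and $w_0\equiv0$. Finally, \eqref{eq:agree} and the improved form of \eqref{eq:lip} give $w_N'(P_N)\ge\pi(h_N)$, and $\EQ\,\pi(h_N)=\rho_N$.
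\end{proof}

\subsection{A lower bound for all protocols}

The slope of $w_t$ measures how much Token_b Alice effectively holds. It must rise from $0$ to at least $\rho_N$ on average, and we now limit how fast it can rise. For $0\le t\le N$ put
\[
f_t(z)=v_{t+1}'\bigl(P_te^{sz+s^2/2}\bigr),\qquad d_t(y)=w_t'(P_te^{sy}),\qquad D_t=d_t(0),\qquad\Gamma_t=d_t'(0).
\]
The function $f_t$ is defined almost everywhere and takes values in $[0,1]$. Lemma~\ref{lem:curves}(a) gives $w_t'(p)=\E_\xi[\xi\,v_{t+1}'(p\xi)]$. By \eqref{eq:Z},
\begin{equation}\label{eq:smooth}
d_t(y)=\int f_t(z+y)\varphi(z)\,dz,\qquad \Gamma_t=\int zf_t(z)\varphi(z)\,dz .
\end{equation}
Consequently $0\le d_t\le1$, $|d_t'|\le\int|\varphi'|\le1$ and $|d_t''|\le\int|\varphi''|\le1$.

Write $\EQ_t$ and $\VQ_t$ for the mean and variance under $\QQ$ given $P_0,\dots,P_t$. Let $\Delta_t=\EQ_{t-1}D_t-D_{t-1}$. The next lemma says that drift in the slope requires curvature $\Gamma$, and that curvature forces the slope to fluctuate.

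\begin{lemma}\label{lem:step}
Let $0<\delta\le1$ and $b_t=\min\{1,\;2|v_t(P_t)-w_t(P_t)|/(\delta sP_t)\}$. For $1\le t\le N$,
\begin{align}
|\Delta_t|&\le\EQ_{t-1}b_t+\delta\bigl(|\Gamma_{t-1}|+\EQ_{t-1}|\Gamma_t|\bigr)+\delta^2,\label{eq:drift}\\
\Gamma_{t-1}^2&\le3\bigl(\VQ_{t-1}D_t+4\delta^2+\EQ_{t-1}b_t\bigr).\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Let $u(y)=d_t(y)-f_{t-1}(Z_t+y)$. The function $y\mapsto(w_t-v_t)(P_te^{sy})/(sP_t)$ is locally Lipschitz and has derivative $u(y)e^{sy}$. By Lemma~\ref{lem:curves}(b) it never changes sign. Let $r$ be its absolute value at $0$. For odd $t$ it is nonpositive at $\delta$ and at $-\delta$, so
\[
\int_0^\delta u(y)e^{sy}\,dy\le r,\qquad\int_{-\delta}^0u(y)e^{sy}\,dy\ge-r .
\]
For even $t$ the same holds with the two intervals exchanged. The weight $e^{sy}$ has mass at least $\delta/2$ on each interval, and $|u|\le1$. Normalizing the weight gives nonrandom probability measures $\mu,\nu$ on $[-\delta,\delta]$ with
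\begin{equation}\label{eq:sandwich}
\int u\,d\mu\le b_t,\qquad\int u\,d\nu\ge-b_t .
\end{equation}

By \eqref{eq:smooth}, $\EQ_{t-1}u(y)=\EQ_{t-1}d_t(y)-d_{t-1}(y)$. By Taylor's formula, for $|y|\le\delta$ this differs from $\Delta_t$ by at most $\delta(|\Gamma_{t-1}|+\EQ_{t-1}|\Gamma_t|)+\delta^2$. Taking conditional expectations in \eqref{eq:sandwich} proves \eqref{eq:drift}.

Since $|d_t(y)-D_t|\le\delta$ for $|y|\le\delta$, \eqref{eq:sandwich} also gives
\begin{equation}\label{eq:two}
\int f_{t-1}(Z_t+y)\,d\nu(y)-\delta-b_t\;\le\;D_t\;\le\;\int f_{t-1}(Z_t+y)\,d\mu(y)+\delta+b_t .
\end{equation}
Each of the functions $z^+\varphi(z)$ and $z^-\varphi(z)$ has total variation $2\varphi(1)<1/2$. Therefore
\[
\bigl|\EQ_{t-1}\bigl[Z_t^\pm\bigl(f_{t-1}(Z_t+y)-f_{t-1}(Z_t)\bigr)\bigr]\bigr|\le|y|/2 .
\]
Multiply \eqref{eq:two} by $Z_t^+$ and by $Z_t^-$, take conditional expectations, and subtract. Using the formula for $\Gamma_{t-1}$ in \eqref{eq:smooth}, we obtain
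\[
\bigl|\EQ_{t-1}[Z_tD_t]-\Gamma_{t-1}\bigr|\le2\delta+\EQ_{t-1}\bigl[|Z_t|\,b_t\bigr]\le2\delta+\bigl(\EQ_{t-1}b_t\bigr)^{1/2}.
\]
The last step uses Cauchy--Schwarz and $b_t^2\le b_t$. Also $|\EQ_{t-1}[Z_tD_t]|\le(\VQ_{t-1}D_t)^{1/2}$. So $|\Gamma_{t-1}|$ is at most a sum of three terms, and squaring gives \eqref{eq:var}.
\end{proof}

\begin{theorem}\label{thm:lower}
Under Assumptions 1--5, every protocol satisfies, for every $N\ge1$,
\[
\varepsilon\ge\frac{\rho_N^2\,sP_0}{240\,N^{3/2}} .
\]
Here $\rho_N=1$ if $\SR_N=1$, and in general $\rho_N\ge e^{-s^2N}\SR_N^2$.
\end{theorem}

\begin{proof}
The last sentence follows from the equivalence of $\PP$ and $\QQ$ and from \eqref{eq:Q}. Assume $\rho_N>0$, and put $\lambda=\rho_N/20$ and $\delta=\lambda/\sqrt N$. Define
\[
\Lambda=\sum_{t=1}^N\EQ|\Delta_t|,\qquad Y=\sum_{t=0}^{N-1}\EQ\,\Gamma_t^2,\qquad B=\sum_{t=1}^N\EQ\,b_t .
\]
Lemma~\ref{lem:curves}(d) gives $D_0=0$ and $\rho_N\le\EQ D_N\le\Lambda$. For $X\ge0$ determined by round $t$ we have $\EQ[X/P_t]=\E[X]/P_0$. So Lemma~\ref{lem:curves}(c) gives
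\begin{equation}\label{eq:B}
B\le\frac{4N\varepsilon}{\delta sP_0}=\frac{80\,N^{3/2}\varepsilon}{\rho_N\,sP_0}.
\end{equation}

Next,
\[
\EQ_{t-1}D_t^2-D_{t-1}^2=\VQ_{t-1}D_t+2D_{t-1}\Delta_t+\Delta_t^2\ge\VQ_{t-1}D_t-2|\Delta_t| .
\]
Summing gives $\sum_t\EQ\,\VQ_{t-1}D_t\le\EQ D_N^2+2\Lambda\le3\Lambda$. By \eqref{eq:var},
\[
Y\le9\Lambda+12\lambda^2+3B .
\]
Now sum \eqref{eq:drift}, using $|\Gamma_N|\le1$ and $\sum_{t<N}\EQ|\Gamma_t|\le\sqrt{NY}$. Since $2\lambda\sqrt Y\le Y/18+18\lambda^2$,
\[
\Lambda\le B+2\lambda\sqrt Y+\lambda+\lambda^2\le\tfrac12\Lambda+\tfrac76B+\lambda+20\lambda^2 .
\]
Thus $\rho_N\le\Lambda\le\frac73B+2\lambda+40\lambda^2\le\frac73B+\frac15\rho_N$, so $B\ge\frac{12}{35}\rho_N\ge\frac13\rho_N$. Comparing with \eqref{eq:B} proves the theorem.
\end{proof}

\begin{remark}
Collateral in Token$_b$ does not change the exponent. Suppose that each agent owns $L$ further units, so that $q\in[-L,1+L]$, and that $\SR_N=1$. Apply the proof to $(v_t(p)+Lp)/(1+2L)$ and $(w_t(p)+Lp)/(1+2L)$, with $(D_t-D_0)^2$ in place of $D_t^2$. Then $\varepsilon$ is divided by $1+2L$, and $D_N-D_0=1/(1+2L)$ takes the place of $\rho_N$. This gives $\varepsilon\ge sP_0/(240(1+2L)N^{3/2})$.
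\end{remark}

\section{An optimal protocol}\label{sec:protocol}

Our protocol is a sequence of six-round \emph{stages}. We first price one stage and implement it on two chains. We then choose the amounts traded in successive stages.

\subsection{Buy-or-sell quotes}

A stage has two amounts $x_+>x_-\ge0$ and a coefficient $g\ge0$. Write
\[
\ell=x_++x_-,\qquad\Delta=\tfrac12(x_+-x_-).
\]
When the price is $P$, Bob quotes a number $p$. One round later the price is $P'$, and Alice must choose a row of Table~\ref{tab:stage}.

\begin{table}[h]
\centering
\caption{Alice's balance change in a stage with quote $p$.}
\label{tab:stage}
\begin{tabular}{lcc}
\toprule
Choice & on Chain$_a$ & on Chain$_b$\\
\midrule
$\buy$ & $-(\ell-g)\,p$ & $+x_+$\\
$\sell$ & $+g\,p$ & $-x_-$\\
\bottomrule
\end{tabular}
\end{table}

Buying is better than selling by $\ell(P'-p)$, so honest Alice buys exactly when $P'>p$. At the time of the quote, her expected gain is
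\[
A(p)=gp-x_-P+\ell\,\E_\xi(P\xi-p)^+ .
\]
The honest quote is $p^*=e^{s^2/2}P$. By \eqref{eq:Z}, Alice then buys with $\QQ$-probability exactly $1/2$.

\begin{lemma}\label{lem:quote}
Suppose that $\Delta\le\frac38\ell$, and set
\begin{equation}\label{eq:g}
g=\ell\,\Phi(-s)-e^{-s^2/2}\Delta .
\end{equation}
Then $0<g<\ell$ and $A(p^*)=0$. Moreover, $A(p)\ge0$ for $p\le p^*$, and $A(p)\ge-7sP\Delta^2/\ell$ for all $p$.
\end{lemma}

\begin{proof}
The bounds on $g$ follow from $\Phi(-s)\ge\Phi(-1/4)>0.4$. We have $\E_\xi(P\xi-p^*)^+=P/2-p^*\Phi(-s)$. Hence $A(p^*)=P(\ell/2-\Delta-x_-)=0$.

For $p=p^*e^{sz}$,
\[
A'(p)=\ell\,\psi(z)-e^{-s^2/2}\Delta,\qquad\text{where }\psi(z)=\Phi(-s)-\Phi(-s-z).
\]
This is negative for $z\le0$, so $A(p)\ge0$ for $p\le p^*$. On $[0,\infty)$ the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(2)\ge\Phi(-1/4)-\Phi(-2)>3/8$. Put $z_0=16\Delta/(3\ell)\le2$. Then $\psi(z_0)\ge\Delta/\ell$, so $A'\ge0$ for $z\ge z_0$. For $0\le z\le z_0$ we have $A'\ge-e^{-s^2/2}\Delta$. Since $sz_0\le1/2$,
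\[
A(p)\ge-\Delta P\,(e^{sz_0}-1)\ge-1.3\,sz_0\Delta P\ge-7sP\Delta^2/\ell .\qedhere
\]
\end{proof}

\subsection{Decision timeline}\label{sec:timeline}

Each stage uses one contract on each chain. A contract accepts each action below only in the stated round and only from the stated agent. Signed messages include an identifier of the stage.

\begin{enumerate}[label=$t_{\arabic*}$:]
\item Alice deploys both contracts, with a cap $\bar p$ equal to twice the current price. She deposits $(\ell-g)\bar p$ Token$_a$ on Chain$_a$.
\item If both contracts and her deposit are correct, Bob deposits $g\bar p$ Token$_a$ on Chain$_a$.
\item If his deposit is correct, Alice activates the contract on Chain$_b$ and deposits $x_-$ Token$_b$ there.
\item If that contract is active, Bob may deposit $x_+$ Token$_b$ in it, together with one signed quote $p\in(0,\bar p]$. Honest Bob quotes $p^*$ if all steps so far were correct and $p^*\le\bar p$. Otherwise he does nothing.
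\item If a quote is recorded, Alice chooses. To buy, she posts on Chain$_b$ a signed order naming the recorded $p$. To sell, she copies Bob's signed quote to Chain$_a$.
\item Bob copies Alice's order, if there is one, to Chain$_a$.
\end{enumerate}

The contracts then settle, each from its own records.
\begin{itemize}
\item On Chain$_b$, the deposits are refunded if there is no quote. Otherwise both go to Alice if there is an order, and both go to Bob if there is none.
\item On Chain$_a$, an order naming $p$ pays Bob $(\ell-g)p$ from Alice's deposit. If there is no order, a quote $p$ pays Alice $gp$ from Bob's deposit. The rest is refunded.
\end{itemize}

\begin{lemma}\label{lem:atomic}
Suppose that one agent is honest. If no quote is recorded on Chain$_b$, no tokens change hands. If a quote $p$ is recorded, the honest agent does at least as well, on each chain, as under $\buy$ if an order is recorded on Chain$_b$ at $t_5$, and as under $\sell$ otherwise.
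\end{lemma}

\begin{proof}
The transfer on Chain$_b$ is as claimed by construction, so consider Chain$_a$.

Let Alice be honest. Without a recorded quote she signs no order and copies nothing. A recorded quote means that she activated the contract, so Bob's deposit on Chain$_a$ is in place. If she sells, no order exists and she receives $gp$. If she buys, her only order names $p$, so she pays at most $(\ell-g)p$.

Let Bob be honest. He signs at most one quote, and only when it will be recorded and Alice's deposit on Chain$_a$ is in place. Without a quote, Alice has nothing to copy and he posts no order. If an order is recorded at $t_5$, he copies it at $t_6$ and receives $(\ell-g)p$, whether or not Alice also copied the quote. If no order is recorded, he pays at most $gp$.
\end{proof}

\subsection{The cubic ladder}

Let $K\ge1$ be an integer, and let $x\le1$ be the amount of Token$_b$ that Bob holds. The \emph{ladder of height $K$} has levels $k=0,\dots,K$. At level $k$, Alice has acquired $x(k/K)^3$ of these tokens. The agents start at level $0$ and halt on reaching level $K$. A purchase moves them up one level, a sale moves them down one level, and a stage without a quote leaves the level unchanged.

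\subsubsection{Levels $1\le k<K$}
Here $x_\pm=x(3k^2\pm3k+1)/K^3$, and $g$ is given by \eqref{eq:g}. Then
\begin{equation}\label{eq:cubic}
\frac\Delta\ell=\frac{3k}{6k^2+2}\le\frac38,\qquad\frac{\Delta^2}{\ell}=\frac{9k^2}{6k^2+2}\cdot\frac{x}{K^3}\le\frac{3}{2K^3}.
\end{equation}
The cubic shape makes the value of a lie nearly the same at every level.

\subsubsection{Level $0$}
Alice has nothing to sell back, so we take $x_-=0$, $x_+=\ell=x/K^3$ and $g=0$. The choice $\sell$ then transfers nothing and keeps the level at $0$. The stage is a plain call option, which Alice pays for separately. If Bob quoted $p^*$, she sends him at $t_5$ an ordinary transfer of $\chi\ell P'$ Token$_a$, where
\[
\chi=\E(\xi-e^{s^2/2})^+=\tfrac12-e^{s^2/2}\Phi(-s)\le s/2 .
\]
We call this transfer the \emph{side payment}. No contract enforces it.

\subsubsection{Deviations}
All prescribed actions are determined by the prices and the public record, so each agent can check the other. An honest agent who sees a deviation finishes the current stage as in Section~\ref{sec:timeline} and takes no further part. Two kinds of deviation are called \emph{fouls}: Bob has a quote $p>p^*$ recorded, or Alice fails to make in full a side payment that is due.

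\begin{lemma}\label{lem:ladder}
Consider a ladder of height $K$.
\begin{enumerate}[(a)]
\item Under honest play, the number of stages needed to reach the top has $\QQ$-expectation at most $4K^2$.
\item Suppose that one agent is honest, and let $F$ be the event that the other commits a foul in a given stage. The honest agent's expected loss from that stage is at most $11\,sP_0K^{-3}\,\QQ(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\QQ$, the logarithm of $p^*$ divided by the price at $t_1$ is normal with mean $2s^2<\ln2$. So, whatever the past, a stage has a quote with probability at least $1/2$. Given a quote, Alice buys with probability $1/2$. The quantity $k(k+1)$ then increases by exactly $1$ in expectation, including at $k=0$. It never exceeds $K(K+1)$. By optional stopping, the expected number of stages is at most $2K(K+1)\le4K^2$.

(b) By Lemma~\ref{lem:atomic}, we may assume that a quote is recorded and that a row of Table~\ref{tab:stage} is executed. The row is determined at $t_5$, so we value it at $P'$.

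Let Alice be honest. At a level $k\ge1$, her expected gain given the quote is $A(p)$. By Lemma~\ref{lem:quote} and \eqref{eq:cubic}, this is at least $-11sK^{-3}P\,\mathbf 1_F$. At level $0$, she gains $\ell(P'-p)^+$ less any side payment. This has mean zero if $p=p^*$ and is nonnegative otherwise.

Let Bob be honest. At a level $k\ge1$, Alice's expected gain given the quote is at most $A(p^*)=0$. At level $0$, her gain is at most
\[
\bigl[\ell(P'-p^*)^+-\chi\ell P'\bigr]+\chi\ell P'\,\mathbf 1_F .
\]
The bracket has mean zero, and $\chi\ell\le sK^{-3}/2$.

In each case, the identity in \eqref{eq:Q} gives the claim.
\end{proof}

\subsection{Meeting a deadline}

A ladder ends at a random time. To finish with certainty, we fall back on lower and lower ladders, which are faster but more exposed.

\begin{theorem}\label{thm:upper}
Under Assumptions 1--5, for every $N\ge4$ there is a protocol with $\SR_N=1$ and $\varepsilon\le CsP_0N^{-3/2}$, where $C$ is an absolute constant. Its environment consists only of two unconnected chains whose contracts can check signatures, hashes and deadlines and compute payments.
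\end{theorem}

\begin{proof}
A \emph{closing swap} is an ordinary four-round HTLC swap of all the Token$_b$ that Bob still holds. Its rate is the price $P_t$ in its first round, and honest agents complete it whatever the price does. An honest agent ends with the swap, with no change, or with something better. So the expected loss, given the history up to round $t$, is at most
\[
\E\bigl[|P_{t+3}-P_t|\,\big|\,P_t\bigr]\le P_t\sqrt{e^{3s^2}-1}\le2sP_t .
\]
For $N<516$, a closing swap alone proves the theorem.

Otherwise, let $K=2^J$ be the largest power of two with $516K^2\le N$. The protocol has phases $j=0,\dots,J$. Phase $j$ starts a new ladder of height $K_j=K/2^j$, for the amount that Bob still holds, and runs it for $64K_j^2$ stages. The agents halt as soon as a ladder reaches its top. If none does, they perform a closing swap. Thus honest play always succeeds, and it takes at most
\[
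6\sum_{j=0}^J64K_j^2+4\le512K^2+4\le N
\]
rounds.

By Lemma~\ref{lem:ladder}(a) and Markov's inequality, each phase of honest play fails with conditional $\QQ$-probability at most $1/16$. So honest play reaches phase $j$ with $\QQ$-probability at most $16^{-j}$, and the closing swap with $\QQ$-probability at most $16^{-J-1}$.

Now let one agent deviate. The honest agent enters a phase, or the closing swap, only if all earlier stages were played as prescribed. In that case honest play on the same price path reaches it too. At most one stage contains a foul, since the honest agent then quits. By Lemma~\ref{lem:ladder}(b) and \eqref{eq:Q}, the total expected loss is at most
\[
sP_0\Bigl(11\sum_{j=0}^J\frac{8^j}{K^3}\,16^{-j}+2\cdot16^{-J-1}\Bigr)\le\bigl(22+\tfrac18\bigr)\frac{sP_0}{K^3}.
\]

It remains to respect finite budgets. In the caps, the side payments and the closing rate, replace the current price by its minimum with a constant $M$. All prescribed payments are then bounded. The caps play no role in Lemma~\ref{lem:ladder}(b). The probabilities above change by at most $\QQ(\max_tP_t>M)$. The changed side payments and closing rate add at most $\sum_t\E(P_t-M)^+$ to the expected loss, whatever the deviation. Both quantities tend to zero as $M\to\infty$. For large $M$ we obtain $\varepsilon\le23\,sP_0/K^3$, and $K^2>N/2064$.
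\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Model extension}

So far one of the agents has followed the protocol by assumption. We now let both maximize utility, with a success premium $\alpha>0$ as in \cite{xu}. Since the rate floats, we apply the premium to the market value of the swapped token. Let $S=1$ if $q=1$, and $S=0$ otherwise. The utilities of Alice and Bob are
\[
U^{\mathcal A}=\E[\,G+\alpha SP_H\,],\qquad U^{\mathcal B}=\E[-G+\alpha SP_H\,].
\]
The premium term equals $\alpha P_0\,\QQ(S=1)$. Honest play is an \emph{$\eta$-equilibrium} if neither agent can gain more than $\eta P_0$ by deviating alone.

\begin{theorem}\label{thm:eq}
Let Assumptions 1--5 hold, and let $0<\alpha\le s$.
\begin{enumerate}[(a)]
\item Suppose that honest play in some protocol is an $\eta$-equilibrium with $\eta\le\alpha$, and that $\SR_N\ge1/2$ for some $N\le s^{-2}$. Then $N\ge c\,(s/\alpha)^{2/3}$, where $c>0$ is an absolute constant.
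\item Let $K=\lceil(22s/\alpha)^{1/3}\rceil$ and $N=264K^2$. For every $\eta>0$ there is a protocol on two unconnected chains, with a horizon $H$ depending on $\eta$, in which honest play is an $\eta$-equilibrium and $\SR_H\ge1-\eta$. If $N\le s^{-2}$, it also has $\SR_N\ge1/2$.
\end{enumerate}
\end{theorem}

In (b), $N$ is of order $(s/\alpha)^{2/3}$ and does not depend on $\eta$. The condition $N\le s^{-2}$ holds whenever $\alpha\ge Cs^4$ for a suitable absolute constant $C$. In that range the two parts determine the least median duration up to a constant factor.

\begin{proof}
(a) Let $G_0$ be the value of $\E G$ under honest play. Bob's honest utility is at most $-G_0+\alpha P_0$, and staying out gives him at least $0$. Hence $G_0\le(\alpha+\eta)P_0$. Under any deviation of Alice,
\[
\E G\le U^{\mathcal A}\le G_0+(\alpha+\eta)P_0\le4\alpha P_0 .
\]
The same argument applies with the roles exchanged, so $\varepsilon\le4\alpha P_0$. Now apply Theorem~\ref{thm:lower} with $\rho_N\ge1/(4e)$.

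(b) Run one ladder of height $K$ for at most $H/6$ stages. The environment consists of the stage contracts and side payments only. We first ignore budgets. Honest play has $\E G=0$. Under either measure, each stage ends in a purchase with probability bounded away from zero, and $K$ consecutive purchases reach the top. So the success probability tends to one under both measures as $H\to\infty$, and each honest utility tends to $\alpha P_0$. It therefore suffices to show that no deviation yields more than $\alpha P_0$.

Let $F$ be the event that the deviator commits a foul. This happens in at most one stage. By Lemma~\ref{lem:ladder}(b), the deviator's expected trading gain is at most $11sP_0K^{-3}\QQ(F)\le\frac12\alpha P_0\,\QQ(F)$.

After a quote $p>p^*$, honest Alice chooses $\sell$ with conditional $\QQ$-probability at least $1/2$, and she then quits with $q<1$. After a missed side payment, honest Bob quits at level $0$ or $1$, and $q<1$ because $K\ge3$. In both cases $\QQ(S=1)\le1-\frac12\QQ(F)$. The deviator's utility is thus at most
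\[
\tfrac12\alpha P_0\,\QQ(F)+\alpha P_0\bigl(1-\tfrac12\QQ(F)\bigr)=\alpha P_0 .
\]

The first $N$ rounds contain $44K^2$ stages. By Lemma~\ref{lem:ladder}(a), honest play is unfinished after them with $\QQ$-probability at most $1/11$. If $s^2N\le1$, then \eqref{eq:Q} bounds the $\PP$-probability by $\sqrt{e/11}<1/2$.

Finally, fix a large $H$ and truncate prices at $M$ as in Theorem~\ref{thm:upper}. For large $M$, each estimate above changes by an arbitrarily small amount, uniformly over deviations.
\end{proof}

\section{Discussion}

\subsection{Interpretation of findings}

The two remedies examined in \cite{xu} have very different power once the agents' decisions to enter are counted. At a fixed rate, no collateral brings the exposure below order $sP_0$, because an agent can look at the price before posting it. A floating rate lets the exposure tend to zero. When the rate is used optimally, Token$_a$ collateral and a trusted party that cannot see the price can improve the result by a constant factor at most.

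Time also plays a different role than in a single HTLC swap. There, a longer lock makes the option more valuable. Here, additional rounds make it less valuable.

Finally, optionality can itself enforce honesty. Alice's right to sell back is what makes a false quote nearly worthless to Bob. A ladder of height $K$ has at most $6/K$ Token$_b$ in escrow at any time, and it needs no deposits beyond those that fund the current trade.

\subsection{Limitations and future work}

First, our protocol relies on a known volatility and on the timing of Assumption 1, since \eqref{eq:g} prices a one-round option. A pricing error would accumulate over the stages. We have not determined the best exposure under uncertain volatility or unequal reaction times. The lower bound also uses the alternation of moves, and we do not bound the time needed to compute its attack.

Second, the guarantees concern expected values. Each stage is atomic, but the swap as a whole is not, and the agents bear the variance of the options they trade.

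Third, the constants are large and have not been optimized, so the advantage over small HTLC swaps is asymptotic. Transaction fees and discounting would limit the useful number of rounds.

Lastly, Theorem~\ref{thm:eq} concerns Nash equilibria and a premium paid only on full completion. We do not claim that the threat to quit after a foul is subgame perfect. The corresponding question for subgame-perfect equilibria remains open.

\section{Conclusion}

For risk-neutral agents who move alternately and face a driftless geometric Brownian price of known volatility, the free option in an oracle-free swap cannot be removed in finitely many rounds. In the model of Section~\ref{sec:setup}, its least possible size is $\Theta(sP_0N^{-3/2})$ for $N$ rounds. This is asymptotically smaller than splitting into ordinary HTLC swaps can achieve, and it is attained on two unconnected chains by buy-or-sell quotes along a cubic ladder.

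\end{document}
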